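\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Theorem]{thm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Pa}{\mathcal{P}}

\title{The Growth Rate of the Number of Sets of Houses\\
Sold by Pareto Optimal Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the house allocation problem each of $m$ applicants ranks a set of houses, without ties, and receives one of them. A set of houses is \emph{exactly reachable} if it is the set sold by some Pareto optimal matching. Let $f(m)$ be the largest number of exactly reachable sets that an instance with $m$ applicants can have. The best known bounds were $\binom{m}{\lfloor m/2\rfloor}\le f(m)\le 4^{m-o(m)}$. We prove
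\[ f(m)\le 2^{m-1}. \]
This determines $f(m)$ up to a factor of $\sqrt m$, and shows that its exponential growth rate is $2$.

If any subset of the applicants may take part, then the maximum number of sets that can be sold is exactly $2^m$. If the applicants receive $\ell_1\le\dots\le\ell_m$ houses, we obtain the bound $(\ell_1+1)\cdots(\ell_{m-1}+1)$. It is always tight up to a factor of $3\sqrt m$, and it is attained when $\ell_m\ge\ell_1+\dots+\ell_{m-1}$. As consequences, with one house per applicant, the exactly reachable sets can be listed in $2^m m^{O(1)}$ time, and the probabilities of the random serial dictatorship can be computed in $3^m m^{O(1)}$ time. We also show that counting the subsets of exactly reachable sets is \#P-hard for preference lists of length three, which answers a question of Asinowski, Keszegh and Miltzow.
\end{abstract}

\section{Introduction}

\subsection{Definitions}

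Some people come to a market one after another, and each buys the house she likes best among those still for sale. Which houses end up being sold depends on the order of arrival. We ask how many different sets can be sold in this way.

We follow the notation of Asinowski, Keszegh and Miltzow~\cite{AKM}. There is a set $A=\{1,\dots,m\}$ of applicants and a set $B=\{1,\dots,n\}$ of houses, where $n\ge m\ge1$. The preferences form an $m\times n$ matrix $M$, whose $r$-th row lists all the houses from the best to the worst for applicant $r$. Accordingly, we call the applicants \emph{rows} and the houses \emph{elements}. For $T\subseteq A$ we write $M_T$ for the matrix formed by the rows in $T$.

A \emph{matching} is an injective map $\tau\colon A\to B$, and $s(\tau)$ is its image. A non-empty set of rows is a \emph{blocking coalition} if there is another matching in which all these rows move to the left and all other rows keep their elements. A matching without a blocking coalition is a \emph{Pareto optimal matching} (POM).

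A set $E\subseteq B$ is \emph{exactly reachable} if $E=s(\tau)$ for some POM $\tau$. It is \emph{reachable} if it is contained in an exactly reachable set. An element that lies in all exactly reachable sets is \emph{unavoidable}. The family of exactly reachable sets is denoted by $\E(M)$, and
\[ f(m)=\max |\E(M)|, \]
where the maximum is over all matrices with $m$ rows and any number of elements.

It is useful to let some applicants stay at home. We call a set \emph{partially reachable} if it belongs to
\[ \Pa(M)=\bigcup_{T\subseteq A}\E(M_T), \]
where $T=\varnothing$ contributes the empty set. The members of $\Pa(M)$ of size $m$ are the exactly reachable sets.

\begin{example}\label{ex:small}
Let
\[ M=\begin{pmatrix}1&2&4&3\\ 1&3&4&2\end{pmatrix}. \]
In a POM one row gets element $1$ and the other gets its second choice. Thus $\E(M)$ consists of $\{1,2\}$ and $\{1,3\}$. The family $\Pa(M)$ also contains $\varnothing$ and $\{1\}$. The set $\{2\}$ is reachable, but not partially reachable.
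\end{example}

\subsection{Results}

\subsubsection{Counting exactly reachable sets}

Our main result is proved in Section~\ref{sec:count}.

\begin{restatable}{thm}{thmMain}\label{thm:main}
Every matrix $M$ with $m$ rows satisfies $|\E(M)|\le 2^{m-1}$.
\end{restatable}

Together with a construction of Henze, Jaume and Keszegh~\cite{HJK}, recalled in Example~\ref{ex:pool}, this gives
\[ \frac{2^{m-1}}{\sqrt m}\ \le\ \binom{m}{\lfloor m/2\rfloor}\ \le\ f(m)\ \le\ 2^{m-1}. \]
In particular $f(m)^{1/m}$ tends to $2$. The best previous upper bound was $4^{m-o(m)}$, due to Gerbner et al.~\cite{GKMNPTX}. We do not determine the exact value of $f(m)$. For partially reachable sets we do get the exact answer.

\begin{restatable}{thm}{thmPartial}\label{thm:partial}
Let $M$ be a matrix with $m$ rows and let $0\le k\le m$. Then at most $\sum_{i=0}^k\binom mi$ members of $\Pa(M)$ have size at most $k$. In particular $|\Pa(M)|\le 2^m$. These bounds are attained if the elements in the first column are distinct.
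\end{restatable}

\subsubsection{Complexity of reachability}

Section~\ref{sec:compl} treats computational questions. Only the first $m$ columns of a matrix can be used by a POM, so we take these columns as the input. The \emph{random serial dictatorship} lets the rows choose in a uniformly random order.

\begin{restatable}{thm}{thmAlg}\label{thm:alg}
Let $M$ be a matrix with $m$ rows.
\begin{enumerate}
\item The family $\E(M)$ can be listed in $2^m m^{O(1)}$ time.
\item For all rows $r$ and elements $b$, the probability that the random serial dictatorship gives $b$ to $r$ can be computed exactly in $3^m m^{O(1)}$ total time.
\end{enumerate}
\end{restatable}

In the worst case the first running time is optimal up to a polynomial factor, because of the size of the output. Once the list is known, we can also decide whether a given set is reachable and count its exactly reachable supersets.

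Of the five computational problems in~\cite{AKM}, one was left open: counting the reachable sets. It was conjectured there to be \#P-complete for matrices with three columns. We prove the hardness, and make no claim about membership in \#P.

\begin{restatable}{thm}{thmHard}\label{thm:hard}
Counting the reachable sets of a matrix is \#P-hard under polynomial-time Turing reductions, even for matrices with three columns.
\end{restatable}

\subsubsection{Multi-matchings}

In Section~\ref{sec:multi}, where the definitions are given, row $r$ receives $\ell_r$ elements. Let $f(\ell_1,\dots,\ell_m)$ be the largest number of images of Pareto optimal multi-matchings that a matrix can have.

\begin{restatable}{thm}{thmMulti}\label{thm:multi}
Let $m\ge2$, let $1\le\ell_1\le\dots\le\ell_m$, and put $U=\prod_{r=1}^{m-1}(\ell_r+1)$. Then
\[ \frac{U}{3\sqrt m}\le f(\ell_1,\dots,\ell_m)\le U. \]
If $\ell_m\ge\ell_1+\dots+\ell_{m-1}$, then $f(\ell_1,\dots,\ell_m)=U$.
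\end{restatable}

\subsection{Motivation and related work}

Henze, Jaume and Keszegh~\cite{HJK} asked for the value of $f(m)$ in connection with a geometric problem. A pattern of $m$ points is translated in the plane and matched into a set of $n$ points so that the sum of the squared distances is minimal. The plane of translations splits into regions according to the optimal matching, and this subdivision has complexity $O(n^2m^4f(m))$; see~\cite{BHJKRST,GKMNPTX}.

Asinowski, Keszegh and Miltzow~\cite{AKM} showed that the exactly reachable sets together cover at most $m(\ln m+1)$ elements. This yields $f(m)\le\binom{m(\ln m+1)}{m}$. Gerbner, Keszegh, Methuku, Nagy, Patk\'os, Tompkins and Xiao~\cite{GKMNPTX} obtained the first exponential bound. Building on the work of Frankl and Pach~\cite{FP} on disjointly representable sets, they proved $f(m)\le\binom{2m-1}{m}$. For large $m$ they also proved $f(m)\le\binom{2m-t+4}{m}$, where $t$ is the largest integer with $t^t\le m$.

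These bounds rest on the following property of $\E(M)$: among any $k$ of its members, one has at most $m/k$ elements that lie in none of the others. This property alone cannot give the correct growth rate. Indeed, take all $m$-element subsets of a set of size $\lfloor 3m/2\rfloor$, a family used in~\cite{GKMNPTX} for a weaker property. Given $k\ge2$ of them, an element that lies in exactly one lies in $k-1$ of their complements. So there are at most $km/(2k-2)\le m$ such elements, and the property holds. But this family has about $2.598^m$ members.

We use the rows of the matrix instead. To every set we attach a point with one coordinate per row, and to every order of arrival a polynomial with one linear factor per row. The dimension count that follows is classical. It is the one used by Lov\'asz, Ne\v{s}et\v{r}il and Pultr~\cite{LNP} for the product dimension of graphs, and closely related arguments appear in Alon's set-pair theorem~\cite{Alon} and in Blokhuis's bound on Sperner capacity~\cite{Blokhuis}. What is new is that it applies to Pareto optimal matchings, by way of Lemma~\ref{lem:key}.

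Computing the probabilities of the random serial dictatorship is \#P-hard \cite{ABB,SS}. Aziz and Mestre~\cite{AM} gave a dynamic program for this task and analysed it in terms of the number of houses and the number of types of applicants. The algorithm in the second part of Theorem~\ref{thm:alg} is essentially theirs. Our contribution is the bound on the number of states that it visits. The bound of~\cite{GKMNPTX} would give $5^m$ in place of $3^m$.

\subsection{Preliminaries}

A \emph{picking sequence} is a sequence $\pi$ of at most $n$ rows. The rows are processed in this order, and each \emph{picks} its leftmost element that has not been picked before. A row may occur several times, although this is needed only in Section~\ref{sec:multi}.

The following fact is well known; see for instance~\cite{ACMM}. We include a proof of a more general form as Lemma~\ref{lem:multigreedy}.

\begin{lemma}\label{lem:greedy}
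A matching is a POM if and only if it is produced by a picking sequence in which every row occurs exactly once.
\end{lemma}

Hence $\Pa(M)$ consists of the sets picked by sequences without repeated rows. Such sequences never go beyond column $m$. We may therefore add a new element at the end of every row, and so we assume from now on that $n>m$.

A matrix may also be given with fewer than $m$ columns, with the convention that a row remains unmatched when all its elements are gone. As observed in~\cite{AKM}, appending constant columns of new elements turns this into an instance of the kind above with the same number of exactly reachable sets. So Theorem~\ref{thm:main} covers these matrices as well.

We will need a test for partial reachability. It is a restatement of a lemma of~\cite{AKM}.

\begin{lemma}\label{lem:test}
A set $S$ belongs to $\Pa(M)$ if and only if there is an injective map $\rho\colon S\to A$ such that, for every $b\in S$, all elements left of $b$ in row $\rho(b)$ belong to $S$.
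\end{lemma}

\begin{proof}
$[\Rightarrow]$ Take a sequence without repeated rows that picks $S$, and let $\rho(b)$ be the row that picks $b$.

$[\Leftarrow]$ Choose $\rho$ so that the sum, over $b\in S$, of the column of $b$ in row $\rho(b)$ is minimal. Put $T=\rho(S)$. Then $\rho^{-1}$ is a matching of $M_T$ with image $S$. Suppose it has a blocking coalition. The improved matching uses only elements of $S$, and hence all of them. Its inverse satisfies the condition of the lemma and has a smaller sum, a contradiction. Thus $S\in\E(M_T)$.
\end{proof}

\section{Counting exactly reachable sets}\label{sec:count}

For a proper subset $S$ of $B$, let $x_r(S)$ be the leftmost element of row $r$ that is not in $S$. Since the elements are numbers, we may regard
\[ x(S)=\bigl(x_1(S),\dots,x_m(S)\bigr) \]
as a point of $\mathbb{R}^m$. The next lemma says that a picking sequence can leave $S$ only through one of these $m$ positions.

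\begin{lemma}\label{lem:key}
Let $\pi$ be a picking sequence, let $F$ be the set that it picks, and let $S\subsetneq B$. Then $F\not\subseteq S$ if and only if some row $r$ picks $x_r(S)$ in $\pi$.
\end{lemma}

\begin{proof}
If row $r$ picks $x_r(S)$, then this element lies in $F\setminus S$. Conversely, suppose that $F\not\subseteq S$. Consider the first step at which an element $b\notin S$ is picked, say by row $r$. All elements left of $b$ in row $r$ were picked earlier, so they lie in $S$. Hence $b=x_r(S)$.
\end{proof}

For every $F\in\Pa(M)$ fix a sequence $\pi_F$ without repeated rows that picks $F$. Let $T_F$ be its set of rows and let $\tau_F(r)$ be the element picked by $r\in T_F$. Define the real polynomial
\[ p_F(z_1,\dots,z_m)=\prod_{r\in T_F}\bigl(z_r-\tau_F(r)\bigr). \]
By Lemma~\ref{lem:key}, for every $S\subsetneq B$,
\begin{equation}\label{eq:incl}
p_F(x(S))\ne0\quad\Longleftrightarrow\quad F\subseteq S.
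\end{equation}
For the matrix of Example~\ref{ex:small}, with $\{1\}$ picked by the first row, the values are as follows.
\[
\begin{array}{l|cccc}
S&\varnothing&\{1\}&\{1,2\}&\{1,3\}\\
x(S)&(1,1)&(2,3)&(4,3)&(2,4)\\ \hline
p_\varnothing=1&1&1&1&1\\
p_{\{1\}}=z_1-1&0&1&3&1\\
p_{\{1,2\}}=(z_1-2)(z_2-1)&0&0&4&0\\
p_{\{1,3\}}=(z_1-1)(z_2-3)&0&0&0&1
\end{array}
\]

\thmPartial*

\begin{proof}
We show that the polynomials $p_F$, for $F\in\Pa(M)$, are linearly independent. Suppose that $\sum_F c_Fp_F=0$ and that not all coefficients vanish. Among the sets with a non-zero coefficient choose a set $E$ of minimum size, and evaluate the sum at $x(E)$. By~\eqref{eq:incl} only subsets of $E$ contribute, and the proper subsets have coefficient zero. The value is therefore $c_Ep_E(x(E))\ne0$, a contradiction.

The polynomial $p_F$ is multilinear of degree $|F|$. The multilinear polynomials of degree at most $k$ in $m$ variables form a space of dimension $\sum_{i=0}^k\binom mi$, and the upper bound follows.

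If the elements in the first column are distinct, then every row in a sequence picks its first element. So $\Pa(M)$ consists of all subsets of the first column.
\end{proof}

No exactly reachable set contains another. This allows us to drop one of the variables.

\thmMain*

\begin{proof}
For $F\in\E(M)$ we have $T_F=A$. Omit the factor of the last row and put
\[ q_F=\prod_{r=1}^{m-1}\bigl(z_r-\tau_F(r)\bigr). \]
By~\eqref{eq:incl} we have $q_F(x(F))\ne0$. We claim that for distinct $E,F\in\E(M)$,
\begin{equation}\label{eq:right}
q_F(x(E))\ne0\quad\Longrightarrow\quad x_m(F)\text{ is strictly right of }x_m(E)\text{ in row }m.
\end{equation}
Indeed, $F\not\subseteq E$, since the two sets have the same size. By Lemma~\ref{lem:key} some row $r$ picks $x_r(E)$ in $\pi_F$. If $q_F(x(E))\ne0$, this must be row $m$. Then $x_m(E)$ and all elements left of it in row $m$ belong to $F$, which proves~\eqref{eq:right}.

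Now suppose that $\sum_{F\in\E(M)}c_Fq_F=0$ and that not all coefficients vanish. Among the sets with a non-zero coefficient choose $E$ so that $x_m(E)$ is as far to the right in row $m$ as possible. By~\eqref{eq:right}, the value of the sum at $x(E)$ is $c_Eq_E(x(E))\ne0$, a contradiction.

So the $q_F$ are linearly independent multilinear polynomials in $m-1$ variables, and there are at most $2^{m-1}$ of them.
\end{proof}

The following construction shows that the base $2$ cannot be lowered.

\begin{example}[\cite{HJK}]\label{ex:pool}
Let $1\le u\le m$, and let row $r$ begin with $1,2,\dots,u,u+r$. The first $u$ rows of a permutation pick $1,\dots,u$, and every later row $r$ picks $u+r$. Hence there are $\binom mu$ exactly reachable sets and $u$ unavoidable elements. The choice $u=\lceil m/2\rceil$ gives $f(m)\ge\binom m{\lfloor m/2\rfloor}$.
\end{example}

When many elements are unavoidable, this example is even closer to being optimal.

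\begin{corollary}
If a matrix $M$ with $m$ rows has $u\ge m/2$ unavoidable elements, then
\[ |\E(M)|\le\frac{u+1}{2u-m+1}\binom mu. \]
\end{corollary}

\begin{proof}
Let $X$ be the set of unavoidable elements. Obtain $M'$ by deleting them from all rows and appending $u$ constant columns of new elements. For $E\in\E(M)$, remove from $\pi_E$ the rows that pick elements of $X$. The remaining sequence picks $E\setminus X$ in $M'$. Theorem~\ref{thm:partial} thus gives $|\E(M)|\le\sum_{i=0}^{m-u}\binom mi$. For $1\le i\le m-u$ we have $\binom m{i-1}/\binom mi\le(m-u)/(u+1)$, and summing a geometric series finishes the proof.
\end{proof}

\section{Complexity of reachability}\label{sec:compl}

We first turn the counting results into algorithms.

\thmAlg*

\begin{proof}
For the first part we generate $\Pa(M)$ by increasing size, starting from $\varnothing$. Removing the last step of a picking sequence shows that every member of size $k+1$ has the form $S\cup\{x_r(S)\}$, where $S$ is a member of size $k$ and $r$ is a row. We form all these candidates, remove duplicates by sorting, and test each by Lemma~\ref{lem:test}. The test is a bipartite matching problem on at most $2m$ vertices. By Theorem~\ref{thm:partial} there are at most $m2^m$ candidates in total. The members of size $m$ form $\E(M)$.

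For the second part, call $(T,S)$ a \emph{state} if $T\subseteq A$ and $S\in\E(M_T)$. By Theorem~\ref{thm:main} the number of states is at most
\[ 1+\sum_{\varnothing\ne T\subseteq A}2^{|T|-1}=\frac{3^m+1}{2}. \]
Let $w(T,S)$ be the number of orderings of $T$ that pick $S$, so that $w(\varnothing,\varnothing)=1$. We generate the states by increasing $|T|$. For every state $(T,S)$ and every $r\notin T$ we add $w(T,S)$ to $w(T\cup\{r\},S\cup\{x_r(S)\})$. The probability that row $r$ receives $b$ is then
\[ \frac1{m!}\sum_{\substack{(T,S):\ r\notin T,\\ x_r(S)=b}}w(T,S)\,(m-|T|-1)!\,. \]
All integers involved have $O(m\log m)$ bits.
\end{proof}

For the hardness result we use the \emph{bicircular matroid} of a graph $G=(V,K)$, where loops and parallel edges are allowed. Its ground set is the edge set $K$. A set of edges is independent if one can choose an endpoint of each of them so that the chosen vertices are distinct. Gim\'enez and Noy~\cite{GN} proved that evaluating the Tutte polynomial of bicircular matroids is \#P-hard at every fixed rational point $(x,y)$ with $(x-1)(y-1)\ne1$ and $x\notin\{0,-1\}$. The value at $(1,2)$ is the number of spanning sets, so computing this number is \#P-hard.

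\thmHard*

\begin{proof}
Let $G=(V,K)$ be a graph. If a component of $G$ is a tree, then its edges lie in every spanning set of the matroid, and deleting the component does not change the number of spanning sets. So we may assume that every component contains a cycle. The matroid then has rank $|V|$. Thus $Y\subseteq K$ is spanning if and only if there is an injection $V\to Y$ that sends each vertex to an incident edge.

Using such an injection for $Y=K$, orient the edges so that every vertex is the tail of some edge. The matrix $M_G$ has one row for each edge $e$. If $e$ goes from $u$ to $v\ne u$, the row is $(u,v,e)$. If $e$ is a loop at $u$, the row is $(u,e,e')$ with a new element $e'$. The element $e$ occurs in no other row, so the row of $e$ is always matched and never goes beyond $e$. Every vertex occurs in the first column and is therefore unavoidable.

We claim that $D$ is reachable if and only if $D\subseteq V\cup K$ and $K\setminus D$ is spanning.

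Suppose that $D\subseteq s(\tau)$ for a POM $\tau$. No element $e'$ is used, so $D\subseteq V\cup K$. Each $e\in D\cap K$ is matched to its own row. All vertices are used, so they are matched to distinct rows of incident edges in $K\setminus D$. Hence $K\setminus D$ is spanning.

Conversely, suppose that $D\subseteq V\cup K$ and $K\setminus D$ is spanning. Match the vertices to distinct rows of incident edges in $K\setminus D$, and match the row of every other edge $e$ to the element $e$. Only vertices stand left of the chosen elements, and all vertices are chosen. By Lemma~\ref{lem:test} the chosen set is partially reachable. It has one element per row, so it is exactly reachable, and it contains $D$.

The number of reachable sets of $M_G$ is therefore $2^{|V|}$ times the number of spanning sets.
\end{proof}

\section{Multi-matchings and miscellany}\label{sec:multi}

Let $\ell_1,\dots,\ell_m$ be positive integers with sum $\ell\le n$. A \emph{multi-matching} $\tau$ gives pairwise disjoint sets $\tau(r)\subseteq B$ with $|\tau(r)|=\ell_r$ to the rows, and its image $s(\tau)$ is their union. As in~\cite{AKM}, a set $P$ is \emph{better} for row $r$ than a different set $Q$ of the same size if, for every $i$, the $i$-th leftmost element of $P$ in row $r$ is not right of the $i$-th leftmost element of $Q$. We call $\tau$ a \emph{Pareto optimal multi-matching} (POMM) if there is no other multi-matching in which every row gets the same set or a better one.

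A picking sequence is \emph{complete} if each row $r$ occurs in it exactly $\ell_r$ times. The next lemma is known (see~\cite{BK,AKM}), and we prove it for completeness.

\begin{lemma}\label{lem:multigreedy}
A multi-matching is a POMM if and only if it is produced by a complete picking sequence.
\end{lemma}

\begin{proof}
$[\Rightarrow]$ Let $\tau$ be a POMM. We build a sequence in which every row $r$ picks only elements of $\tau(r)$. Let $X\subsetneq s(\tau)$ be the set picked so far, and call $r$ \emph{unfinished} if $\tau(r)\not\subseteq X$. It suffices to find an unfinished row $r$ with $x_r(X)\in\tau(r)$.

Suppose there is none. Then every unfinished row $r$ prefers $x_r(X)$ to all elements of $\tau(r)\setminus X$. If $x_r(X)\notin s(\tau)$, row $r$ can improve on its own. So $x_r(X)\in\tau(r')$ for another row $r'$, which is also unfinished. The map $r\mapsto r'$ has a cycle. Giving $x_r(X)$ to $r$ for every row $r$ on this cycle improves all these rows and affects no others, a contradiction.

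$[\Leftarrow]$ Let $\tau$ be produced by a complete sequence, and suppose that every row gets the same or a better set in $\tau'$. We show by induction along the sequence that the $i$-th pick $b$ of row $r$ equals the $i$-th leftmost element $b'$ of $\tau'(r)$. A row picks from left to right, so $b$ is the $i$-th leftmost element of $\tau(r)$, and $b'$ is not right of $b$. By induction, $\tau'$ either gives an element picked earlier to another row or has it among the $i-1$ leftmost elements of $\tau'(r)$. Hence $b'$ was not picked earlier, and so $b'=b$. Thus $\tau'=\tau$.
\end{proof}

\thmMulti*

\begin{proof}
A complete sequence never goes beyond column $\ell$, so as before we may assume that $n>\ell$. For every image $F$ of a POMM, fix a complete sequence that picks $F$, and let $\tau_F$ be the multi-matching it produces. Put
\[ q_F=\prod_{r=1}^{m-1}\ \prod_{b\in\tau_F(r)}(z_r-b). \]
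We have $q_F(x(F))\ne0$, since no coordinate of $x(F)$ lies in $F$. Let $E\ne F$ be another image and suppose that $q_F(x(E))\ne0$. As $|E|=|F|$, Lemma~\ref{lem:key} gives $x_m(E)\in\tau_F(m)$. So $x_m(F)$ is strictly right of $x_m(E)$ in row $m$. This is~\eqref{eq:right} again, and it implies in the same way that the $q_F$ are linearly independent. They are polynomials in $z_1,\dots,z_{m-1}$ of degree at most $\ell_r$ in $z_r$, and these form a space of dimension $U$.

For the lower bounds fix $0\le k\le\ell$. Let every row begin with $1,\dots,k$. Let row $r$ continue with a block of $\ell_r$ further elements, where the blocks of different rows are disjoint, and fill the rest arbitrarily. Consider an integer vector $(c_1,\dots,c_m)$ with
\begin{equation}\label{eq:vec}
0\le c_r\le\ell_r\ \text{ for all } r,\qquad c_1+\dots+c_m=k.
\end{equation}
First let every row $r$ pick $c_r$ times, which exhausts $1,\dots,k$, and then complete the sequence. The picked set contains exactly $\ell_r-c_r$ elements from the block of row $r$. So different solutions of~\eqref{eq:vec} give different images of POMMs.

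If $\ell_m\ge\ell_1+\dots+\ell_{m-1}$, take $k=\ell_m$. Every choice of $c_1,\dots,c_{m-1}$ then extends to a solution, so there are $U$ solutions.

In general, choose the $c_r\in\{0,\dots,\ell_r\}$ independently and uniformly. Their sum has variance
\[ \sigma^2=\sum_{r=1}^m\frac{\ell_r(\ell_r+2)}{12}\le\frac{m(\ell_m+1)^2}{12}. \]
By Chebyshev's inequality, at least $3/4$ of the $U(\ell_m+1)$ vectors have their sum within $2\sigma$ of the mean. This range contains at most $4\sigma+1\le2\sqrt m\,(\ell_m+1)$ integers. So for some $k$ the system~\eqref{eq:vec} has at least $3U/(8\sqrt m)\ge U/(3\sqrt m)$ solutions.
\end{proof}

We return to ordinary matchings with a remark on two-sided markets. Suppose that every house also ranks all the applicants. In a stable matching all applicants are matched, and none prefers an empty house to her own. By Lemma~\ref{lem:test} the set of occupied houses is exactly reachable. So once the lists of the $m$ applicants are fixed, at most $2^{m-1}$ sets of houses are occupied by stable matchings, taken over all possible rankings by the houses.

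Finally, a factor of order $\sqrt m$ still separates the two bounds on $f(m)$. By Theorem~\ref{thm:multi}, the upper bound $2^{m-1}$ is attained if a single applicant buys $m-1$ houses and all others buy one. When everybody buys one house, we expect the lower bound to be the truth, that is, $f(m)=\binom m{\lfloor m/2\rfloor}$. This remains open.

\end{document}
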